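# RECOVERING SMOOTH DEFORMATIONS OF ROUGH STATIONARY GAUSSIAN FIELDS WITH UNKNOWN SPECTRUM

Claude

*Autonomous unpublished manuscript*

A stationary Gaussian field on $\mathbb R^d$ with Hölder paths is observed once, on an open set, through an unknown $C^\infty$ warping. Its spectral measure is unknown and need not have a density, a rotational symmetry or a scaling limit. Let $\alpha_-$ and $\alpha_+$ be its smallest and largest directional smoothness exponents. We show that one estimator recovers the warping up to an affine map whenever $\alpha_+<2\alpha_-$, and that the factor $2$ is sharp in every dimension $d\ge2$. The Jacobian determinant is recovered up to a constant factor as soon as $\alpha_+<\infty$. Both recovery results follow from a deterministic transport estimate for typical paths. From noiseless samples on refining grids, we obtain strong consistency over any prescribed $\sigma$-compact class of smooth warpings.

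*AMS subject classifications.* Primary 62M40, 60G60; secondary 60G30, 42B20.

*Key words and phrases.* Warping, Gaussian fields, inverse problem, fixed-domain asymptotics, shape from texture, rigidity.

## 1. Introduction

A texture seen in perspective and a sound altered by the Doppler effect can both be modeled as $X=Y\circ\theta$, where $Y$ is stationary. The geometry is carried by the warping $\theta$. Usually there is only one realization of $X$, on a bounded domain, and the law of $Y$ is unknown. Since affine maps preserve stationarity, the most one can ask for is $\theta$ up to an affine map.

Clerc and Mallat [5] posed this inverse problem with no prior knowledge of $Y$. They proved consistency in dimension one, for Gaussian processes whose variogram is a power times a regular function, and left higher dimensions open. Guyon and Perrin [9] treated a restricted class of planar warpings. Anderes and Stein [2] proposed a method for isotropic planar fields, and Anderes and Chatterjee [1] proved consistency for $C^2$ warpings of such fields under a power-law condition on the covariance. Recovery from replicates, or from the covariance itself, is studied in [17] and [15]. Recently, de Suzzoni and Latocca [7] showed that a regular incompressible flow preserves the measure class of a Matérn field only if it acts by isometries.

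The consistency proofs for one realization rely on a prescribed behavior at fine scales. It makes local coefficients decorrelate, so that their empirical variances converge. Power-law expansions also underlie the general fixed-domain theory of [4]. For an arbitrary spectrum, empirical variances need not concentrate at any scale.

This paper removes the assumption on the form of the spectrum. The only hypotheses on the Gaussian field concern its smallest and largest directional smoothness exponents, $\alpha_-$ and $\alpha_+$. For $C^\infty$ warpings and $\alpha_->0$, we prove the following, with estimators that depend neither on the spectrum nor on these exponents.

1. If $\alpha_+<2\alpha_-$, one realization determines $\theta$ up to an affine map.
2. If $\alpha_+<\infty$, it determines the Jacobian determinant up to a constant factor. In shape from texture, this is the variation of texture density across the image.
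3. For $d\ge2$ and any finite exponents with $\alpha_+\ge2\alpha_-$, there is a field for which $\theta$ cannot be recovered, even when the spectrum is known.

An unknown smooth trend is allowed. The results concern what can be recovered: we give neither a rate nor a practical algorithm, and we require more smoothness of $\theta$ than [1] and [5].

The proof replaces spatial decorrelation by independence between frequencies, which all stationary Gaussian fields have. We exhibit one set of typical functions that carries the laws of all such fields with Hölder paths. If a function is typical in two coordinate systems, its Fourier energy is nearly conserved by the group that the Jacobian matrices generate. Unless the change of coordinates is affine, this group transports energy toward infinite frequencies, which constrains the regularity of the function.

Section 2 sets up the inverse problem and gives two obstructions. Section 3 establishes the transport estimate and a rigidity theorem. Section 4 derives the estimators. Proofs are collected in three appendices.

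## 2. Inverse problem

Let $\Omega\subset\mathbb R^d$ be open and connected. Let $\mathcal D$ be the set of $C^\infty$ maps $\theta:\Omega\to\mathbb R^d$ whose Jacobian matrix $J_\theta$ is everywhere invertible. We observe

$$X(x)=Y(\theta(x))+\tau(x),\qquad x\in\Omega, \tag{1}$$

where $\theta\in\mathcal D$ and $\tau\in C^\infty(\Omega)$ are unknown. The field $Y$ is real, centered, stationary and Gaussian, with

$$\mathbb E\{Y(x)Y(x')\}=\int e^{i\xi\cdot(x-x')}\,d\mu(\xi)$$

for an unknown finite measure $\mu$. Fix $x_0\in\Omega$. The affine class of $\theta$ is represented by

$$\theta^\circ=J_\theta(x_0)^{-1}\big(\theta-\theta(x_0)\big),$$

and $\mathcal D^\circ$ denotes the set of these normalized maps. Spaces of continuous or smooth functions carry their usual Fréchet topologies, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

### 2.1. *Directional regularity*

For $v\ne0$, put

$$\alpha(v)=\sup\Big\{s\ge0:\int|v\cdot\xi|^{2s}d\mu(\xi)<\infty\Big\},\qquad \alpha_-=\inf_v\alpha(v),\quad\alpha_+=\sup_v\alpha(v).$$

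Thus $\alpha(v)$ is the mean-square smoothness of $Y$ along lines of direction $v$. An affine change of variables leaves $\alpha_\pm$ unchanged. **We assume throughout that $\alpha_->0$**, and we take the version of $Y$ with locally Hölder paths.

**Example 1.** If the variogram is comparable to $|x|^h$ near $0$, with $0<h<2$, then $\alpha_-=\alpha_+=h/2$. The two exponents also coincide for every isotropic field and for every process on the line.

**Example 2.** Let $a>0$ and $|\omega_{k+1}|\ge2|\omega_k|>0$, and suppose that the limit points of $\omega_k/|\omega_k|$ span $\mathbb R^d$. With independent standard normal coefficients, set

$$Y(x)=\sum_{k\ge1}|\omega_k|^{-a}\big(g_k\cos(\omega_k\cdot x)+g_k'\sin(\omega_k\cdot x)\big).$$

Then $\alpha_-=\alpha_+=a$. Each octave contains at most two random coefficients, so there is no law of large numbers within an octave.

We need these exponents for individual functions. Fix an even $\psi\in C_c^\infty(\mathbb R^d)$ with $0\le\psi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $\mathcal X$ be the countable family of functions $\psi((\cdot-x)/r)$ with $x\in\mathbb Q^d$ and rational $r>0$. For $f\in L^2$, define the linear subspace

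$$R_s(f)=\Big\{v\in\mathbb R^d:\int|v\cdot\xi|^{2s}|\hat f(\xi)|^2d\xi<\infty\Big\}.$$

A function $y\in C(\mathbb R^d)$ is *rough* if, for some rational $s>0$, we have $R_s(\chi y)=\{0\}$ for all $\chi\in\mathcal X$. It is *balanced* if, for some rationals $0<a<s<2a$,

$$R_a(\chi y)=\mathbb R^d\quad\text{and}\quad R_s(\chi y)=\{0\}\qquad\text{for all }\chi\in\mathcal X. \tag{2}$$

**Proposition 2.1.** *The rough functions and the balanced functions form Borel subsets of $C(\mathbb R^d)$. Almost surely, $Y$ is rough if $\alpha_+<\infty$, and balanced if $\alpha_+<2\alpha_-$.*

The proofs for this section are in Appendix A.

### 2.2. *Obstructions*

When one direction is sufficiently smoother than another, a shear along it can be invisible. An analogous phenomenon is known for lower-order coefficients of parabolic stochastic equations [10].

**Proposition 2.2** (Sharpness). *Let $d\ge2$ and $0<2a\le a'<\infty$, and put*

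$$\theta(x)=(x_1+\sin x_2,\,x_2,\dots,x_d).$$

*There is a stationary Gaussian field $Y$ with $\alpha_-=a$ and $\alpha_+=a'$ such that $Y$ and $Y\circ\theta$ have equivalent laws on $C(\mathbb R^d)$.*

For this field no estimator is almost surely correct under both $\theta$ and the identity, even if $\mu$ is known and $\tau=0$. The second obstruction uses the unknown trend.

**Proposition 2.3.** *Fix $\mu$ with $\alpha_-=\infty$. No Borel function of $X$ equals $\det J_{\theta^\circ}$ almost surely for every $(\theta,\tau)$.*

## 3. Typical functions and transport

The transport equation of [5] holds for the covariance of $X$. We obtain a counterpart that holds for the realization itself. Section 3.1 contains its only probabilistic input.

### 3.1. *Typical functions*

Write $w(D)$ for the Fourier multiplier with symbol $w$. Let $\hat p=\psi$ and $p_r=r^{-d}p(\cdot/r)$. Then $p$ is even, has integral $1$, and all its other moments vanish. For real $f$ and $w$, define the local energy

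$$q_f(u;w)=\operatorname{Re}\{f(u)\,w(D)f(u)\},\qquad Q_r(f;x,w)=\int p_r(u-x)\,q_f(u;w)\,du .$$

Fix a real $e\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to $1$. The functions $e_j(\xi)=e(r\xi-j)$, $j\in\mathbb Z^d$, split the frequencies into bands of width about $1/r$.

Let $m\ge1$ be an integer and let $\beta\ge1$ be a power of $2$. An integer $k=k(m,d)$ is fixed in Appendix B. We say that $f$ *passes the tests $(m,\beta)$* if the following hold for all $|x|,|x'|\le m$ and $r\in[1/\beta,1]$.

**(T1)** For $|\xi|\le\beta^m$, the transform $Vf(x,\xi)=\int f(u)\psi(m(u-x))e^{-i\xi\cdot(u-x)}du$ satisfies

$$|Vf(x,\xi)|\le\beta^{1/m}\sup_{|u-x'|\le1/m}|Vf(u,\xi)|+\beta^{-m}.$$

**(T2)** The inequality

$$\Big|\sum_j\Delta_j\Big|\le\beta^{1/m}\Big(\sum_j|\Delta_j|^2\Big)^{1/2}+\beta^{-m} \tag{3}$$

holds for $\Delta_j=\int f\,e_j(D)(\varphi_0e^{i\varphi_1})$, whenever $\varphi_0,\varphi_1$ are real, are supported in $\{|u|\le m\}$, and have $C^k$ norms at most $\beta^m$.

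**(T3)** Inequality (3) holds for $\Delta_j=Q_r(f;x,we_j)-Q_r(f;x',we_j)$, whenever $w(\xi)=W(T^{-1}(\xi-\zeta))$, where $W$ is real and supported in $\{|\xi|\le m\}$, $T$ is an invertible matrix, and $\|W\|_{C^k},\|T\|,\|T^{-1}\|,|\zeta|\le\beta^m$.

The first test excludes isolated bursts. The second expresses the incoherence of different frequency bands, an idea also behind surrogate data [19]. The third says that energy is the same at two locations, up to square-root fluctuations. None of them involves $\mu$.

Given thresholds $\beta_m$, let $\mathcal Y_n$ be the set of real functions $y$ on $\mathbb R^d$ such that

$$|y(x)|\le n(1+|x|),\qquad |y(x)-y(x')|\le n(1+|x|)\,|x-x'|^{1/n}\quad(|x-x'|\le1), \tag{4}$$

and such that $y\circ A$ passes the tests $(m,\beta)$ for all $m\ge n$, all dyadic $\beta\ge\beta_m$, and all matrices with $\|A\|,\|A^{-1}\|\le m$. Elements of $\mathcal Y=\bigcup_n\mathcal Y_n$ are called *typical*.

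**Proposition 3.1.** *The sets $\mathcal Y_n$ are compact and increasing. The thresholds $\beta_m$ can be chosen so that $\mathbb P\{Y\in\mathcal Y\}=1$ for every $\mu$ with $\alpha_->0$.*

We fix such thresholds. The proofs for this section are in Appendix B.

### 3.2. *Transport of energy*

Suppose that $y,y'\in\mathcal Y$, that $\kappa$ is smooth with invertible Jacobian $J=J_\kappa$ near a point $u_0$, and that

$$y-y'\circ\kappa\ \text{ is }C^\infty\text{ near }u_0. \tag{5}$$

With $A=J(u_0)$, replace $\kappa$ by $A^{-1}\kappa$ and $y'$ by $y'\circ A$. The new $y'$ still grows at most linearly, and it passes the tests for all large $m$ and $\beta\ge\beta_m$. Choose a ball $U$ centered at $u_0$ on which (5) holds, each derivative of $\kappa$ is bounded, and $\|J-\mathrm{Id}\|\le1/2$. Then $\kappa$ is a diffeomorphism of $U$ onto an open set $U'$.

Let $G$ be the group generated by the matrices $J(u)$, $u\in U$, and let

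$$\mathcal N=\{\zeta:g^t\zeta=\zeta\text{ for all }g\in G\}.$$

Equivalently, $\zeta\in\mathcal N$ when $\zeta\cdot\kappa$ is affine on $U$. In that case $\zeta\cdot(\kappa(u)-u)$ is constant.

Fix $G$-invariant subspaces $\{0\}\ne E\subset F$ with $E\perp\mathcal N$, and let $\pi_E,\pi_F$ be the orthogonal projections. We use three frequency scales,

$$\beta\le\lambda=\beta^{\ell}\le\Lambda=\beta^{\ell'},\qquad1\le\ell<2,$$

where $\ell,\ell'$ are fixed and $\beta\to\infty$ through powers of $2$. For $C\ge1$, put

$$S_C=\{\xi:\ \beta/C\le|\pi_E\xi|\le C\beta,\ |\pi_F\xi|\le C\lambda,\ |\xi|\le C\Lambda\}.$$

A *$C$-pair* is a pair $(\zeta,\rho)$ with $\zeta\in\mathcal N$, $|\pi_F\zeta|\le C\lambda$, $|\zeta|\le C\Lambda$ and $\beta\le\rho\le\lambda$. Define

$$S_C(\zeta,\rho)=\{\xi\in S_C:|\pi_F(\xi-\zeta)|\le C\rho\},\qquad M_C(f)=\sup_{C\text{-pairs}}\frac1\rho\int_{S_C(\zeta,\rho)}|\hat f|^2 .$$

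Since $S_C=S_C(0,\lambda)$, we have

$$\int_{S_C}|\hat f|^2\le\lambda M_C(f). \tag{6}$$

Let $T_\rho=\beta\pi_E+\rho(\pi_F-\pi_E)+\Lambda(\mathrm{Id}-\pi_F)$. A family of symbols is *admissible* if its members have the form

$$w(\xi)=W\big(T_\rho^{-1}(\xi-\zeta)\big),\qquad\operatorname{supp}w\subset S_C,$$

where $(\zeta,\rho)$ is a $C$-pair and $W$ is real and lies in a bounded subset of $C_c^\infty(\mathbb R^d)$. Both $C$ and this subset must be independent of $\beta$. We write $A\lessapprox B$ if $A=O(\beta^\varepsilon B)$ for every $\varepsilon>0$. All cutoff functions are real.

**Proposition 3.2** (Transport). *In this setting, suppose that*

$$M_C(\chi y)=O(\beta^{-s})\qquad\text{for all }C\ge1\text{ and }\chi\in C_c^\infty(U). \tag{$P_s$}$$

*Then, for every $g\in G$ and $\chi\in C_c^\infty(U)$, uniformly over each admissible family,*

$$\Big|\int\big(w(g^t\xi)-w(\xi)\big)\,|\widehat{\chi y}(\xi)|^2d\xi\Big|\lessapprox\beta^{-s}\lambda^{1/2}. \tag{7}$$

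### 3.3. *Rigidity*

If $G$ contains an element that expands some direction, (7) forces $y$ to be smooth in a direction. Otherwise, unless $\kappa$ is affine, $G$ contains elements that act as shears on an invariant subspace. They move frequencies by steps of size $\beta$ through a region of length $\lambda$. The resulting flux of energy is proportional to $\beta$, and the error in (7) is proportional to $\lambda^{1/2}$. The flux dominates when $\lambda\ll\beta^2$, which explains the factor $2$.

**Theorem 3.1** (Rigidity). *Let $y,y'\in\mathcal Y$. Let $\kappa$ be a $C^\infty$ map with invertible Jacobian on a connected open set, and suppose that $y-y'\circ\kappa$ is $C^\infty$ on that set.*

(i) *If $y$ is rough, then $\det J_\kappa$ is constant.*

(ii) *If $y$ is balanced, then $\kappa$ is affine.*

The statement is deterministic, so $y'$ and $\kappa$ may be chosen after seeing $y$. Estimation needs this uniformity, which pairwise singularity of the laws would not supply.

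## 4. Estimation of deformations

The estimators look for coordinates in which the observation is typical. The proofs are in Appendix C.

### 4.1. *Continuous observation*

**Theorem 4.1** (Recovery). *There are Borel maps $\Theta:C(\Omega)\to\mathcal D^\circ$ and $\mathcal J:C(\Omega)\to C(\Omega)$ with the following property. For every $\mu$ with $\alpha_->0$, every $\theta\in\mathcal D$ and every $\tau\in C^\infty(\Omega)$, the observation* (1) *satisfies almost surely*

$$\mathcal J(X)=\det J_{\theta^\circ}\quad\text{if }\alpha_+<\infty,\qquad\qquad\Theta(X)=\theta^\circ\quad\text{if }\alpha_+<2\alpha_-.$$

For $d\ge2$, Proposition 2.2 shows that no further pair of finite positive exponents can be added to the second statement. For $d=1$, Theorem 4.1 and Proposition 2.3 give a complete answer for Hölder processes in model (1): the warping can be recovered if and only if the paths of $Y$ are not $C^\infty$. The same equivalence holds for isotropic Hölder fields in every dimension.

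### 4.2. *Sampled observation*

Let $\Omega_N\subset\Omega$ be finite sets with $\operatorname{dist}(x,\Omega_N)\to0$ for each $x\in\Omega$. Fix an increasing sequence of compact sets $\mathcal K_n\subset\mathcal D^\circ\times C^\infty(\Omega)$. For bounded $\Omega$, one choice is given by the conditions

$$\det J_\theta\ge1/n,\qquad|\partial^\gamma\theta|+|\partial^\gamma\tau|\le n^{|\gamma|+1}(\gamma!)^n\quad\text{on }\Omega,\text{ for all }\gamma.$$

This choice covers the Gevrey classes of all orders.

Find the least $n$ for which some $(y,\theta,\tau)\in\mathcal Y_n\times\mathcal K_n$ satisfies $y\circ\theta+\tau=X$ on $\Omega_N$. Choose such a triple measurably and call its warping $\hat\theta_N$. If there is no such $n$, put $\hat\theta_N(x)=x-x_0$.

**Theorem 4.2** (Consistency). *Suppose that $\alpha_->0$ and $(\theta^\circ,\tau)\in\bigcup_n\mathcal K_n$. Then almost surely, in $C^\infty(\Omega)$,*

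$$\det J_{\hat\theta_N}\to\det J_{\theta^\circ}\quad\text{if }\alpha_+<\infty,\qquad\qquad\hat\theta_N\to\theta^\circ\quad\text{if }\alpha_+<2\alpha_-.$$

## APPENDIX A

### Proofs of Section 2

**Proof of Proposition 2.1.** Fix $\chi\in\mathcal X$ and a rational $s>0$. Let $K$ be a compact subset of the unit sphere. By compactness and monotone convergence, $R_s(\chi y)$ meets $K$ if and only if

$$\sup_n\ \min_{v\in K}\int_{|\xi|\le n}|v\cdot\xi|^{2s}|\widehat{\chi y}(\xi)|^2d\xi<\infty. \tag{8}$$

This condition is Borel in $y$. Taking for $K$ the whole sphere or a basis vector gives the first assertion.

Decompose $Y$ into independent fields with spectra in the shells $n\le|\xi|<n+1$. Each has smooth paths, so (8) is a tail event for $y=Y$. Countably many sets $K$ suffice to determine a subspace. Hence $R_s(\chi Y)$ is almost surely equal to a deterministic subspace.

By Fernique's theorem [3], an almost surely finite Gaussian seminorm has a finite second moment. Thus $v\ne0$ lies in this subspace exactly when

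$$\mathbb E\int|v\cdot\xi|^{2s}|\widehat{\chi Y}|^2d\xi=\iint|v\cdot(\xi+\eta)|^{2s}|\hat\chi(\xi)|^2\,d\xi\,d\mu(\eta)<\infty.$$

The inner integral is comparable to $1+|v\cdot\eta|^{2s}$. The subspace is therefore $\mathbb R^d$ for $s<\alpha_-$ and $\{0\}$ for $s>\alpha_+$. If $\alpha_+<2\alpha_-$, choose rationals with $a<\alpha_-\le\alpha_+<s<2a$. $\square$

**Proof of Proposition 2.2.** First let $d=2$. For $k\ge1$ and $n\in\mathbb Z$, put

$$\lambda_k=k^22^{ka'/a},\qquad\sigma_{k,n}^2=\lambda_k^{-1}(1+n^2/\lambda_k^2)^{-a-1}.$$

With independent standard circular complex Gaussian variables $g_{k,n}$, define

$$Z_k(t)=\sum_n\sigma_{k,n}g_{k,n}e^{int},\qquad Y(x)=\operatorname{Re}\sum_k2^{-a'k}e^{i2^kx_1}Z_k(x_2).$$

This field is stationary. For $0\le s\le a$, we have $\sum_n\sigma_{k,n}^2|n|^{2s}\asymp\lambda_k^{2s}$. Its exponent is therefore $a'$ along the first axis and $a$ in every other direction.

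The shear multiplies $Z_k$ by $\exp(i2^k\sin t)$. Let $A_k$ be the matrix of multiplication by $i2^k\sin t$ in the Fourier basis. It is skew-adjoint, with entries $\pm2^{k-1}$ next to the diagonal. The shear maps $(g_{k,n})_n$ to its image under $\exp\tilde A_k$, where $\tilde A_k=\sigma_k^{-1}A_k\sigma_k$ and $\sigma_k=\operatorname{diag}(\sigma_{k,n})$.

Since $|\sigma_{k,n\pm1}/\sigma_{k,n}-1|\le C/(\lambda_k+|n|)$ and $a'\ge2a$, the Hilbert–Schmidt norm satisfies

$$\|\tilde A_k-A_k\|_{HS}^2\le C4^k/\lambda_k\le C/k^2 .$$

Duhamel's formula, with $\exp(tA_k)$ unitary, gives $\|\exp(\pm\tilde A_k)-\exp(\pm A_k)\|_{HS}\le C/k$. So $\bigoplus_k\exp\tilde A_k$ is boundedly invertible and differs from a unitary operator by a Hilbert–Schmidt operator.

The covariance of the transformed Gaussian array is thus an invertible Hilbert–Schmidt perturbation of the identity. By the Feldman–Hájek theorem [3], the two arrays have equivalent laws, and so do $Y$ and $Y\circ\theta$. For $d>2$, add an independent Matérn field of smoothness $a$ in the variables $x_3,\dots,x_d$. $\square$

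**Proof of Proposition 2.3.** Take $\theta_1,\theta_2\in\mathcal D^\circ$ with different Jacobian determinants, and independent copies $Y_1,Y_2$ of $Y$. Both copies have smooth paths. Put $X=Y_1\circ\theta_1+Y_2\circ\theta_2$. Conditionally on $Y_2$, this is model (1) with warping $\theta_1$. Conditionally on $Y_1$, it is model (1) with warping $\theta_2$. The estimator would have to take two different values almost surely. $\square$

## APPENDIX B

### Proofs of Section 3

**Lemma B.1.** *For integers $n,l\ge1$ there is a constant $C$ such that every centered real stationary Gaussian sequence satisfies*

$$\mathbb P\Big\{|Z_0|>t\max_{n<j\le n+l}|Z_j|\Big\}\le Ct^{-l/2},\qquad t\ge1.$$

**Proof.** Let $\nu$ be the spectral measure of the sequence, on the unit circle. Let $\sigma^2$ be the conditional variance of $Z_0$ given $Z_1,\dots,Z_l$. It is the minimum of $\int|P|^2d\nu$ over real polynomials $P(z)=\sum_{i\le l}P_iz^i$ with $P_0=1$.

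Replacing a factor $1-z/z_0$ by $1-\bar z_0z$ multiplies $|P|$ on the circle by $|z_0|$. Hence some minimizer has no zero in the open unit disc, and its coefficients are bounded by $2^l$.

The variables $I_j=\sum_iP_iZ_{j+i}$ have variance $\sigma^2$. Write $Z^*=\max_{n<j\le n+l}|Z_j|$. Solving successively for $Z_n,\dots,Z_0$ gives

$$|Z_0|\le C_1\Big(Z^*+\max_{0\le j\le n}|I_j|\Big),\qquad C_1=C_1(n,l).$$

This settles the case $\sigma=0$. Let $\sigma>0$ and $t\ge2C_1$. Except with probability $2(n+1)e^{-t/2}$, all these $|I_j|$ are at most $\sigma\sqrt t$. The event in the lemma then implies $Z^*\le2C_1\sigma/\sqrt t$. Each of the $l$ variables in $Z^*$ has conditional variance at least $\sigma^2$ given the later ones among them. So $\mathbb P\{Z^*\le\varepsilon\sigma\}\le\varepsilon^l$ for all $\varepsilon>0$, which completes the proof. $\square$

**Proof of Proposition 3.1.** The sets $\mathcal Y_n$ increase by definition. The bounds (4) give relative compactness. Under these bounds the tests are closed conditions, by dominated convergence. By Kolmogorov's criterion and Fernique's theorem, a Hölder norm of $Y$ on a ball has Gaussian tails. Stationarity and the Borel–Cantelli lemma then show that $Y$ satisfies (4) for some $n$.

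Fix $m$. Constants below may depend on $m$ and $d$, but not on $\mu$. We first fix the parameters of a test, including $A$, and put $f=Y\circ A$.

For (T1), apply Lemma B.1 to the real and imaginary parts of $Vf(x+j(x'-x)/n,\xi)$, with $n=2m^2l$ and $t=\beta^{1/m}/2$. For $n<j\le n+l$, the points involved are within $1/m$ of $x'$. Since $l$ is arbitrary, (T1) holds without its additive term except with probability $O(\beta^{-K})$, for every $K$.

In (T2) and (T3), $\Delta_j$ depends only on the spectral process of $f$ within distance $O(1/r)$ of $\pm j/r$. We can therefore split $\mathbb Z^d$ into a bounded number of classes within which the $\Delta_j$ are independent.

Each $\Delta_j$ is symmetric. For (T2), use the invariance in law $f\mapsto-f$. For (T3), use the invariance $f\mapsto f(x+x'-\cdot)$. This reflection exchanges the two terms of $\Delta_j$, because $p$ is even and $w(-D)f=\overline{w(D)f}$ for real $f$ and $w$.

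For independent real symmetric variables, conditioning on their absolute values and applying Hoeffding's inequality gives (see [8])

$$\mathbb P\Big\{\Big|\sum\Delta_j\Big|>t\Big(\sum\Delta_j^2\Big)^{1/2}\Big\}\le2e^{-t^2/2}.$$

Apply this to the real and imaginary parts in each class. Then (3) holds without its additive term except with probability $C\exp(-c\beta^{2/m})$.

We now make these bounds uniform, on the event that $|Y(u)|\le m(1+|u|)$ for all $u$. Give the functions $\varphi_0,\varphi_1,W$ the metric of $C^{d+5}$. For large $\beta$, both $Vf$ and the sequence $(\Delta_j)\in\ell^1$ are Lipschitz in all parameters with constant $\beta^{C_0m}$, where $C_0$ depends only on $d$.

To see this, write them as integrals of $Y$ or $Y\otimes Y$ against kernels, moving $A$ into the kernels by a change of variables. The weighted $L^1$ norms of these kernels and of their first variations are bounded by differentiating the symbols at most $d+5$ times. In (T2), the Fourier decay of $\varphi_0e^{i\varphi_1}$ supplies a summable factor $(1+|j|)^{-d-1}$. In (T3), only $O(\beta^{md})$ terms are nonzero.

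It thus suffices to check the inequalities without additive terms on a net of mesh $\beta^{-(C_0+3)m}$. For (T1) the net has polynomial size in $\beta$. For the other tests we use the entropy bound of [13]: functions supported in a fixed ball with $C^k$ norm at most $R$ have an $\varepsilon$-net in $C^{d+5}$ of log-cardinality $O((R/\varepsilon)^{d/(k-d-5)})$. Choose $k=k(m,d)>d+5$ so that the whole net has log-cardinality $O(\beta^{1/m})$.

The union bounds are summable over dyadic $\beta$, uniformly in $\mu$. Choose $\beta_m$ so that their sum over $\beta\ge\beta_m$ is at most $2^{-m}$. The Borel–Cantelli lemma in $m$ completes the proof. $\square$

The rest of this appendix is deterministic and uses the setting of Section 3.2. A quantity is *negligible* if it is $O(\beta^{-K})$ for every $K$.

**Lemma B.2** (Localization). *For $\chi$ in a bounded subset of $C_c^\infty(U)$, put*

$$I(\xi,\eta)=\int\chi(u)e^{i(\eta\cdot\kappa(u)-\xi\cdot u)}du.$$

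*Let $(\zeta,\rho)$ be a $C$-pair. If one of $\xi,\eta$ lies in $S_C(\zeta,\rho)$ and the other lies outside $S_{4C}(\zeta,\rho)$, then*

$$|I(\xi,\eta)|\le C_K\beta^{-K}(1+|\xi|+|\eta|)^{-K}\qquad\text{for every }K.$$

*Consequently, $(P_s)$ for $y$ on $U$ implies $(P_s)$ for $y'$ on $U'$.*

**Proof.** Let $H$ be a $G$-invariant subspace and let $\zeta'\in\mathcal N$. Subtracting $\zeta'$ from both $\xi$ and $\eta$ changes the phase by a constant. Put $t=|\pi_H(\xi-\zeta')|$ and $t'=|\pi_H(\eta-\zeta')|$. Derivatives of $\kappa$ along $H$ lie in $H$. The gradient of the phase along $H$ is therefore

$$(J|_H)^t\pi_H(\eta-\zeta')-\pi_H(\xi-\zeta'),$$

and its higher derivatives along $H$ are $O(t')$. If one of $t,t'$ is at least four times the other, the gradient has norm at least $\max(t,t')/4$. Integration by parts along $H$ then gives $|I|\le C_K\max(t,t')^{-K}$.

Under the hypothesis this applies, with $\max(t,t')\ge\beta/C$, to one of the choices $(H,\zeta')=(E,0)$, $(F,0)$, $(\mathbb R^d,0)$, $(F,\zeta)$. If $\max(|\xi|,|\eta|)>4C\Lambda$, use $(\mathbb R^d,0)$. Otherwise $|\xi|+|\eta|$ is bounded by a power of $\beta$. This proves the estimate.

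For $\chi'\in C_c^\infty(U')$, the function $\chi'y'$ differs by an element of $C_c^\infty$ from $\chi'\cdot(\chi_1y)\circ\kappa^{-1}$, with a suitable cutoff $\chi_1$. The operator $f\mapsto\chi'\cdot f\circ\kappa^{-1}$ is bounded on $L^2$, and its kernel in frequency has the form $(2\pi)^{-d}\overline{I(\xi,\eta)}$. Splitting $\widehat{\chi_1y}$ into its parts inside and outside $S_{4C}(\zeta,\rho)$ proves the last assertion. $\square$

The next lemma shows that a function that is typical in two coordinate systems has no sharp spectral lines. The reason is that a pure wave in one system is a chirp in the other.

**Lemma B.3** (Spreading). *Under $(P_s)$, for all $C$ and $\chi\in C_c^\infty(U)$,*

$$\sup_{S_C}|\widehat{\chi y}|^2\lessapprox\beta^{-s}.$$

*The same holds for $y'$ on $U'$.*

**Proof.** The Hessian of $\xi\cdot\kappa^{-1}$ is linear in $\xi$, and it vanishes identically exactly when $\xi\in\mathcal N$. Put $b=\operatorname{dist}(\xi,\mathcal N)$. By compactness of the unit sphere of $\mathcal N^\perp$, there are $c>0$, finitely many balls $O_i\Subset U'$ and unit vectors $v_i$ such that, for each $\xi$, some $i$ satisfies

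$$|\partial_{v_i}^2(\xi\cdot\kappa^{-1})|\ge cb\quad\text{on }O_i. \tag{9}$$

Let $\xi\in S_C$. Since $E\perp\mathcal N$, we have $b\ge\beta/C$. Moreover $\xi\in S_{2C}(\zeta,\rho)$ for a $2C$-pair with $\rho\le Cb$. Indeed, take $(\pi_{\mathcal N}\xi,\max(b,\beta))$ if $b\le\lambda$, and $(0,\lambda)$ otherwise.

Fix a large $m$. Choose $i$ as in (9), and let $x'$ be the preimage under $\kappa$ of the center of $O_i$. For $|u-x'|\le1/m$, relation (5) and a change of variables give

$$|Vy(u,\xi)|=\Big|\int y'h\Big|+\text{negligible},\qquad h=\varphi_0\,e^{-i\xi\cdot\kappa^{-1}},$$

where $\varphi_0$ lies in a bounded subset of $C_c^\infty(O_i)$.

Van der Corput's lemma [18, Chapter VIII] bounds $|\int_{\mathbb R}ge^{i\phi}|$ by a constant times $b^{-1/2}\int|g'|$ when $|\phi''|\ge b$ on an interval containing the compact support of $g$. Applied along $v_i$, it gives $\sup|\hat h|^2=O(1/b)$. By Lemma B.2, $\hat h(-\eta)$ is negligible for $\eta\notin S_{8C}(\zeta,\rho)$.

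Apply (T2) to $y'$ and $h$ with $r=\beta^{-1/m}$, cutting the phase off outside $O_i$. Let $\chi'\in C_c^\infty(U')$ equal $1$ on $O_i$. Replacing $y'$ by $\chi'y'$ changes $(\Delta_j)$ negligibly in $\ell^1$. This is because the kernel of $e_j(D)$ decays rapidly beyond distance $r$, while integration by parts gives a factor $(1+|j|)^{-d-1}$ at the cost of a fixed power of $\beta$. By Plancherel's identity and the Cauchy–Schwarz inequality, up to negligible terms,

$$\sum_j|\Delta_j|^2\le C_1r^{-d}\int|\hat h(-\eta)|^2|\widehat{\chi'y'}(\eta)|^2d\eta\le C_2r^{-d}\,\frac\rho b\,M_{8C}(\chi'y')=O(\beta^{d/m-s}).$$

Tests (T2) and (T1) now give

$$|Vy(x,\xi)|^2=O(\beta^{(d+4)/m-s}),\qquad|x|\le m,\ \xi\in S_C.$$

A constant multiple $\chi_1$ of $\int_{|x|\le m}\psi(m(\cdot-x))\,dx$ equals $1$ on $U$. Thus $|\widehat{\chi_1y}|^2$ obeys the same bound on $S_C$, for every $C$. Finally, $\widehat{\chi y}=(2\pi)^{-d}\hat\chi*\widehat{\chi_1y}$, and $S_{2C}$ contains a neighborhood of $S_C$ of radius proportional to $\beta$. The bound therefore passes to $\widehat{\chi y}$, and $m$ is arbitrarily large. For $y'$, exchange the roles of $\kappa$ and $\kappa^{-1}$. $\square$

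**Proof of Proposition 3.2.** Write $T=T_\rho$. A matrix $B$ that preserves $E$ and $F$ is block upper triangular, and $\beta\le\rho\le\Lambda$. Hence

$$\|TBT^{-1}\|\le C\|B\|. \tag{10}$$

It follows that admissible families remain admissible under $w\mapsto w\circ g^t$, for fixed $g\in G$. It also follows that the symbols

$$w_u(\xi)=w\big((J(u)^{-1})^t\xi\big)=W_u\big(T^{-1}(\xi-\zeta)\big)$$

are admissible, and that each derivative of $u\mapsto W_u$ is bounded in $C_c^\infty$.

Fix $0<\delta<1/4$ and put $r=\beta^{-\delta}$. We write $A\approx B$ when $A-B=O(\beta^{C_d\delta-s}\lambda^{1/2})$, with $C_d$ depending only on $d$. A *weight* is a real function $\varpi$, supported in a fixed compact subset of $U$, with $|\partial^\gamma\varpi|\le C_\gamma r^{-d-|\gamma|}$ for all $\gamma$.

*Step 1: conservation under translation.* For $\varrho\in\{r,r^2\}$ and $x,x'$ in a compact subset of $U$, we claim that

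$$Q_\varrho(y;x,w)\approx Q_\varrho(y;x',w), \tag{11}$$

and likewise for $y'$ on $U'$.

Use the bands $e_j$ of width about $1/\varrho$. Both $p_\varrho$ and the kernel of $(we_j)(D)$ decay rapidly beyond distance $\varrho$, and only polynomially many $j$ occur. So we may replace $y$ by $f=\chi_1y$, where $\chi_1\in C_c^\infty(U)$ equals $1$ near the compact set.

Let $K_j$ be the $2/\varrho$-neighborhood of $\operatorname{supp}e_j$. Then

$$|Q_\varrho(f;x,we_j)|\le C_1\varrho^{-d}\int_{K_j}|\hat f|^2 .$$

The relevant sets $K_j$ lie in $S_{2C}$, have volume $O(\varrho^{-d})$ and have bounded overlap. By Lemma B.3 and (6), the sum of the squares of these terms is at most

$$C_2\,\varrho^{-3d}\,\sup_{S_{2C}}|\hat f|^2\int_{S_{2C}}|\hat f|^2\lessapprox\varrho^{-3d}\beta^{-2s}\lambda .$$

Test (T3), with $m$ large, gives (11).

*Step 2: averaging.* Put $L(w)=Q_{r^2}(y;u_0,w)$. All nonzero-order moments of $p$ vanish. Hence $u\mapsto\varpi(u)W_u$ differs from its convolution with $p_{r^2}$ by $O(r^K(1+|u|)^{-K})$ in each $C^k$ norm, for every $K$. Also $|q_y(u;w)|\le C(1+|u|)^2\|W\|_{C^{d+2}}$. Together with (11), this gives

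$$\int\varpi(u)\,q_y(u;w_u)\,du\approx\int\varpi(x)\,Q_{r^2}(y;x,w_x)\,dx\approx L\Big(\int\varpi(x)\,w_x\,dx\Big). \tag{12}$$

The same holds with the constant family $w$ in place of $w_u$.

*Step 3: change of coordinates.* We claim that

$$\int\varpi(u)\,q_{y'}(\kappa(u);w)\,du\approx\int\varpi(u)\,q_y(u;w_u)\,du. \tag{13}$$

The kernel of $w(D)$ is $\check w(t)=\det T\,e^{i\zeta\cdot t}\,\check W(Tt)$. Choose $\chi_1,\chi_2\in C_c^\infty(U)$ with $\chi_1=1$ near $\operatorname{supp}\varpi$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. For $i=1,2$, define

$$\Phi_i(f_1,f_2)=\iint\varpi(u)f_1(u)\,k_i(u,v)\,\chi_1(v)f_2(v)\,du\,dv,$$

$$k_1=\check w\big(\kappa(u)-\kappa(v)\big)\det J(v),\qquad k_2=\check w\big(J(u)(u-v)\big)\det J(u).$$

Put $f=\chi_2y$ and $f'=\chi_2\cdot y'\circ\kappa$. By the decay of $\check w$, the two sides of (13) are $\operatorname{Re}\Phi_1(f',f')$ and $\operatorname{Re}\Phi_2(f,f)$, up to negligible terms.

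As in the usual change of variables for pseudodifferential operators, write $\kappa(u)-\kappa(v)=\bar J(u-v)$, where $\bar J$ is the mean of $J$ on the segment from $v$ to $u$. Both $\bar J^t$ and $J(u)^t$ fix $\zeta$, so $k_1$ and $k_2$ have the same oscillating factor.

By (10), the matrices $T\bar JT^{-1}$ and $TJ(u)T^{-1}$ and their convex combinations are bounded, with bounded inverses. The two matrices differ by $O(|u-v|)$, and $|u-v|\le|T(u-v)|/\beta$. Therefore

$$|k_1|+|k_2|+\beta|k_1-k_2|\le C\det T\,\big(1+|T(u-v)|\big)^{-d-1}.$$

By Young's inequality, the forms $\Phi_i$ have norm $O(r^{-d})$ on $L^2\times L^2$, and $\Phi_1-\Phi_2$ has norm $O(r^{-d}/\beta)$.

For $C'$ large, each $\Phi_i$ has negligible norm when one of its arguments is restricted to functions with no frequencies in $S_{C'}$. For $\Phi_2$, this holds because $w_u$ is supported in $S_{2C}$, and each $u$-derivative of $\varpi(u)w_u(\xi)$ costs only a factor $1/r\le\beta^{1/4}$. For $\Phi_1$, a change of variables gives

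$$\Phi_1(f_1,f_2)=\int\tilde\varpi\,\tilde f_1\,w(D)\tilde f_2,\qquad\tilde f_i=(\chi_1f_i)\circ\kappa^{-1},\quad\tilde\varpi=(\varpi/\det J)\circ\kappa^{-1}.$$

For the same reason, only the frequencies of $\tilde f_i$ in $S_{2C}$ matter, and Lemma B.2 applies.

Since $f-f'\in C_c^\infty$, we may thus replace both $f$ and $f'$ by the function $f_0$ with $\hat f_0=\mathbf 1_{S_{C'}}\hat f$. By (6), $\|f_0\|_2^2=O(\lambda\beta^{-s})$. The error in (13) is $O(r^{-d}\beta^{-s}\lambda/\beta)$, and $\lambda/\beta\le\lambda^{1/2}$. This proves (13).

The same argument, with the kernel $\chi(u)(\chi(v)-\chi(u))\check w(u-v)$ in place of $\varpi(u)(k_1-k_2)$, gives the first relation in

$$(2\pi)^{-d}\int w\,|\widehat{\chi y}|^2\approx\int\chi(u)^2q_y(u;w)\,du\approx L(w)\int\chi^2. \tag{14}$$

The second relation is (12).

*Step 4: conservation under $G$.* Fix $x\in U$ and take

$$\varpi(u)=\chi_0(u)\,p_r\big(\kappa(u)-\kappa(x)\big)\det J(u),$$

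where $\chi_0\in C_c^\infty(U)$ equals $1$ near $x$. The left side of (13) is then $Q_r(y';\kappa(x),w)$, up to a negligible term. The vanishing moments of $p$, used in the variable $\kappa(u)$, show that $\int\varpi(u)W_u\,du-W_x$ is negligible in every $C^k$ norm. By (12) and (13),

$$L(w_x)\approx Q_r(y';\kappa(x),w).$$

Compare this with the same relation at $u_0$, where $w_{u_0}=w$. By (11) for $y'$, we obtain $L(w_x)\approx L(w)$.

The elements $g\in G$ for which $L(w\circ g^t)\approx L(w)$ on every admissible family form a subgroup. It contains every $J(x)^{-1}$, so it is $G$. Now (14) gives (7), since $\delta$ is arbitrary. $\square$

The next lemma produces the shears. The boundedness step in its proof is classical; see [6].

**Lemma B.4.** *Suppose that $\kappa$ is not affine on $U$ and that all eigenvalues of all elements of $G$ have modulus $1$. Then there are $G$-invariant subspaces $\{0\}\ne E\subset F$, with $E\perp\mathcal N$, and finitely many matrices $B_i$ such that*

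$$\exp B_i\in G,\qquad B_iE=\{0\},\qquad\sum_iB_iF=E.$$

**Proof.** Each element of $G$ is joined to the identity by a smooth path in $G$. Such a group is a connected Lie subgroup, not necessarily closed, and its Lie algebra $\mathfrak g$ contains the tangent vectors at the identity of these paths [12, Appendix 4]. In particular, $\mathfrak g$ contains the matrices $\Gamma_u(v)=J(u)^{-1}\partial_vJ(u)$. By the symmetry of second derivatives,

$$\Gamma_u(v)v'=\Gamma_u(v')v. \tag{15}$$

Let $H$ be an invariant subspace of least dimension on which $G$ acts nontrivially, and let $H_0$ be its subspace of fixed vectors. Every proper invariant subspace of $H$ lies in $H_0$. So the action on $H/H_0$ is irreducible.

This action is bounded. Indeed, consider the algebra that it spans. The radical of the trace form is an ideal of nilpotent elements. It annihilates an irreducible module, so it is zero. An element $g$ is thus determined linearly by finitely many traces $\operatorname{tr}(gg_i)$ with $g_i\in G$, and these are bounded by $d$.

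There is therefore an invariant inner product on $H/H_0$, which we pull back to $H$. The trilinear form $\langle\Gamma_u(v)v',v''\rangle$ on $H$ is symmetric in its first two arguments and skew in its last two. Hence it vanishes, and $\Gamma_u(v)H\subset H_0$ for all $v\in H$.

We now choose a matrix $B\in\mathfrak g$ and invariant subspaces $E_1\subset F$.

- If some $\Gamma_u(v)$ with $v\in H$ is nonzero on $H$, let $B$ be this matrix and $(E_1,F)=(H_0,H)$.
- Otherwise, since $J(u)|_H$ is not constant, some $\Gamma_u(v')v$ with $v\in H$ is nonzero. Let $B=\Gamma_u(v)$ and $(E_1,F)=(H,\mathbb R^d)$. By (15), $B$ is nonzero and has range in $H$.

In both cases $\{0\}\ne BF\subset E_1\subset\ker B$. The conjugates $gBg^{-1}\in\mathfrak g$ have the same property. Let $E=\sum_{g\in G}gBF$, and choose finitely many conjugates $B_i$ with $\sum B_iF=E$. For $\zeta\in\mathcal N$ we have $B_i^t\zeta=0$, so $E\perp\mathcal N$. $\square$

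**Proof of Theorem 3.1.** Suppose that the conclusion fails. Choose $u_0$ where $\nabla\det J_\kappa\ne0$ for (i), or where a second derivative of $\kappa$ is nonzero for (ii). Normalize as in Section 3.2.

We have $y\in H^a_{\rm loc}$ for some $a>0$, by (4). For (ii), we take the $a$ of (2). For $\chi\in C_c^\infty(U)$ it follows that

$$\int_{|\xi|\ge t}|\widehat{\chi y}|^2=O(t^{-2a}). \tag{16}$$

Once $E$ has been chosen, we write

$$\mathcal E(\beta)=\int_{\beta\le|\pi_E\xi|<2\beta}|\widehat{\chi y}|^2 .$$

*Case 1: some element of $G$ has an eigenvalue of modulus different from $1$.* This is always so in (i). Let $E$ be spanned by the real and imaginary parts of all eigenvectors, of all elements of $G$, for such eigenvalues. It is $G$-invariant and orthogonal to $\mathcal N$.

Choose eigenvectors $v_1,\dots,v_{i_0}$ whose real and imaginary parts span $E$. Passing to inverses if necessary, we have $g_iv_i=\nu_iv_i$ with $g_i\in G$ and $|\nu_i|<1$. Choose $h_i\in C_c^\infty(E)$ with $0\le h_i\le1$, such that $\sum h_i\ge1$ on $\{1\le|\eta|\le2\}$ and $|v_i\cdot\eta|\ge c>0$ on $\operatorname{supp}h_i$.

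Assume that $\mathcal E(\beta)=O(\beta^{-t})$ for every $\chi$, with $t>0$. By (16), this holds for $t=2a$. Take $F=E$, $\ell=1$ and $\ell'\ge\max(1,(t+1)/(2a))$. Then $(P_{t+1})$ holds, and the symbols $w_i(\xi)=h_i(\pi_E\xi/\beta)\psi(\xi/\Lambda)$ are admissible.

Fix $j$ with $i_0\sum_{k\ge j}2^{-kt}\le1/2$. On the support of $w_i\circ(g_i^n)^t$ we have $|\nu_i|^n|v_i\cdot\xi|\ge c\beta$. For a fixed large $n$, this support lies in $\{|\pi_E\xi|\ge2^j\beta\}$. Proposition 3.2 and (16) give a constant $A'$ such that, for all dyadic $\beta$,

$$\mathcal E(\beta)\le i_0\sum_{k\ge j}\mathcal E(2^k\beta)+A'\beta^{-t-1/4}.$$

Any bound $\mathcal E(\beta)\le A\beta^{-t}+2A'\beta^{-t-1/4}$ therefore implies the same bound with $A/2$ in place of $A$. Hence $\mathcal E(\beta)=O(\beta^{-t-1/4})$ for every $\chi$.

By induction, $\mathcal E(\beta)$ is negligible. So $E\subset R_s(\chi y)$ for every $s$. Taking $\chi\in\mathcal X$ supported in $U$ shows that $y$ is neither rough nor balanced, a contradiction.

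*Case 2: all eigenvalues have modulus $1$.* This case arises only in (ii). Take $E$, $F$ and $B_i$ from Lemma B.4, and put $g_i=\exp B_i$. Fix $1<\ell<2$, and take $\ell'$ so large that $\Lambda^{-2a}\le\lambda^{-1-2a}$.

Assume $(P_s)$, which holds for $s=1$ because $\chi y\in L^2$. We improve it with a multiplier of Morawetz type [14]. Such multipliers were used in [16] to bound norms similar to $M_C$.

Fix a $C$-pair $(\zeta,\rho)$, and write

$$z=\pi_F(\xi-\zeta),\qquad b_i=\pi_FB_i^t\xi .$$

Since $\sum B_iF=E$, each $b_i$ depends only on $\pi_E\xi$, and $\sum|b_i|^2\asymp|\pi_E\xi|^2$. On $F$ we have $g_i=\mathrm{Id}+B_i$. The map $\xi\mapsto g_i^t\xi$ thus fixes $\pi_E\xi$ and $b_i$, and sends $z$ to $z+b_i$. Define

$$\Psi(z)=(\rho^2+|z|^2)^{1/2},\qquad\omega_i(\xi)=\beta^{-1}\,b_i\cdot\nabla\Psi(z).$$

The function $\Psi$ is convex, and its Hessian is at least $c/\rho$ where $|z|=O(\rho)$. Hence

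$$\sum_i\big(\omega_i\circ g_i^t-\omega_i\big)=\frac1\beta\sum_ib_i\cdot\big(\nabla\Psi(z+b_i)-\nabla\Psi(z)\big)\ge\frac{c\beta}\rho\,\mathbf 1_{S_C(\zeta,\rho)}. \tag{17}$$

Let $h_0\in C_c^\infty(E\setminus\{0\})$ be nonnegative and equal to $1$ for $1/C\le|\eta|\le C$. Put

$$h(\xi)=h_0\Big(\frac{\pi_E\xi}\beta\Big)\,\psi\Big(\frac{\pi_F\xi}{C\lambda}\Big)\,\psi\Big(\frac\xi{C\Lambda}\Big),\qquad w_i=h\,\omega_i .$$

We have $|\partial^\gamma\nabla\Psi|\le C_\gamma(\rho+|z|)^{-|\gamma|}$, and $|z|\le3C\lambda$ on $\operatorname{supp}h$. Also $\pi_E\zeta=0$. A dyadic partition in $|z|/\rho$ therefore writes $w_i$ as a sum of $O(\log\beta)$ symbols with pairs $(\zeta,2^k\rho)$, $2^k\rho\le\lambda$. As $(\zeta,\rho)$ varies, these symbols form one admissible family. Thus (7) holds for $w_i$, uniformly in $(\zeta,\rho)$.

Now write

$$w_i\circ g_i^t-w_i=h\,(\omega_i\circ g_i^t-\omega_i)+(h\circ g_i^t-h)\,\omega_i\circ g_i^t .$$

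The first factor of $h$ is invariant under $g_i^t$. On its support, $\omega_i\circ g_i^t$ is bounded and $|b_i|=O(\beta)$. For large $\beta$, the last term is therefore bounded by a constant times

$$(\beta/\lambda)\,\mathbf 1_{\{|\xi|\ge\lambda/2\}}+\mathbf 1_{\{|\xi|\ge c\Lambda\}}.$$

Integrate against $|\widehat{\chi y}|^2$, sum over $i$, and take the supremum over $C$-pairs. By (7), (16) and (17),

$$\beta M_C(\chi y)\lessapprox\beta^{-s}\lambda^{1/2}+\beta\lambda^{-1-2a}+\Lambda^{-2a}.$$

It follows that

$$M_C(\chi y)\lessapprox\beta^{-s-(1-\ell/2)}+\beta^{-\ell(1+2a)}.$$

Since $\ell<2$, finitely many iterations give $(P_s)$ for any $s<\ell(1+2a)$.

By (6), we obtain $\int_{S_2}|\widehat{\chi y}|^2\lessapprox\beta^{-2a\ell}$. The rest of the shell $\beta\le|\pi_E\xi|<2\beta$ lies in $\{|\xi|\ge\lambda\}$, where (16) gives the same bound. So $\mathcal E(\beta)\lessapprox\beta^{-2a\ell}$ for every $\ell<2$. Hence $E\subset R_s(\chi y)$ for all $s<2a$, which contradicts (2). $\square$

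## APPENDIX C

### Proofs of Section 4

Composing $Y$ with an affine map preserves stationarity and the exponents $\alpha_\pm$. We may therefore assume that $\theta=\theta^\circ$.

**Lemma C.1.** *Suppose that $y\circ\theta+\tau=y'\circ\theta'+\tau'$ on $\Omega$, with $y,y'\in\mathcal Y$, $\theta,\theta'\in\mathcal D^\circ$ and $\tau,\tau'$ smooth. If $y$ is rough, then $\det J_\theta=\det J_{\theta'}$. If $y$ is balanced, then $\theta=\theta'$.*

**Proof.** Near each point of $\Omega$, apply Theorem 3.1 to $\kappa=\theta'\circ\theta^{-1}$, using a local inverse of $\theta$. It shows that $\det J_{\theta'}/\det J_\theta$, respectively $J_{\theta'}J_\theta^{-1}$, is locally constant. The connectedness of $\Omega$ and the normalization at $x_0$ give the result. $\square$

**Proof of Theorem 4.1.** Consider the set

$$\{(y\circ\theta+\tau,\ \theta):\ y\in\mathcal Y\text{ balanced},\ \theta\in\mathcal D^\circ,\ \tau\in C^\infty(\Omega)\}.$$

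It is a continuous image of a Borel subset of a Polish space, so it is analytic. By Lemma C.1, it is the graph of a function on a subset of $C(\Omega)$.

Under this function, the preimages of a Borel set and of its complement are disjoint analytic sets. By Lusin's theorem they are separated by a Borel set [11, Theorem 14.7]. The function is thus measurable for the relative Borel structure of its domain. Since its values lie in a Polish space, it extends to a Borel map $\Theta$ on $C(\Omega)$ [11, Theorem 12.2].

If $\alpha_+<2\alpha_-$, then $Y$ is almost surely typical and balanced, by Propositions 3.1 and 2.1. Hence $\Theta(X)=\theta$ almost surely. The map $\mathcal J$ is obtained in the same way, with rough functions $y$ and with $\det J_\theta$ as the second coordinate. $\square$

**Proof of Theorem 4.2.** The sampling map is continuous on the compact metric space $\mathcal Y_n\times\mathcal K_n$. Its image is compact, and it has a Borel right inverse on that image. So $\hat\theta_N$ can be chosen measurably.

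Almost surely $(Y,\theta,\tau)\in\mathcal Y_{n_0}\times\mathcal K_{n_0}$ for some $n_0$. By minimality, all the selected triples then lie in this compact set. Let $(y',\theta',\tau')$ be a subsequential limit. Since the sampling sets become dense, locally uniform convergence gives $y'\circ\theta'+\tau'=X$ on $\Omega$.

Apply Lemma C.1 with $y=Y$, using Proposition 2.1. It gives $\det J_{\theta'}=\det J_\theta$ if $\alpha_+<\infty$, and $\theta'=\theta$ if $\alpha_+<2\alpha_-$. This holds for every subsequential limit, so compactness gives the stated convergence. $\square$

## REFERENCES

[1] Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* **37** 2324–2350.

[2] Anderes, E. B. and Stein, M. L. (2008). Estimating deformations of isotropic Gaussian random fields on the plane. *Ann. Statist.* **36** 719–741.

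[3] Bogachev, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence, RI.

[4] Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

[5] Clerc, M. and Mallat, S. (2003). Estimating deformations of stationary processes. *Ann. Statist.* **31** 1772–1821.

[6] Conze, J.-P. and Guivarc'h, Y. (1974). Remarques sur la distalité dans les espaces vectoriels. *C. R. Acad. Sci. Paris Sér. A* **278** 1083–1086.

[7] de Suzzoni, A.-S. and Latocca, M. (2026). Obstruction to quasi-invariance of Gaussian measures under transport flows on Riemannian manifolds. arXiv:2609.01105.

[8] Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

[9] Guyon, X. and Perrin, O. (2000). Identification of space deformation using linear and superficial quadratic variations. *Statist. Probab. Lett.* **47** 307–316.

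[10] Huebner, M. and Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* **103** 143–163.

[11] Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

[12] Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry* **1**. Interscience, New York.

[13] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

[14] Morawetz, C. S. (1968). Time decay for the nonlinear Klein–Gordon equation. *Proc. Roy. Soc. London Ser. A* **306** 291–296.

[15] Perrin, O. and Senoussi, R. (1999). Reducing non-stationary stochastic processes to stationarity by a time deformation. *Statist. Probab. Lett.* **43** 393–397.

[16] Perthame, B. and Vega, L. (1999). Morrey–Campanato estimates for Helmholtz equations. *J. Funct. Anal.* **164** 340–355.

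[17] Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *J. Amer. Statist. Assoc.* **87** 108–119.

[18] Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton Univ. Press.

[19] Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Phys. D* **58** 77–94.
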